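\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{Exact Line Search Can Square the Condition Number for Smooth Strongly Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We analyze the gradient method on functions that are strongly quasiconvex with modulus $\gamma$ and have an $L$-Lipschitz gradient on $\R^n$. Put $\kappa=L/\gamma$. For each constant stepsize, we compute the exact dimension-independent contraction factor of the distance to the minimizer; the best one is $1-(1+o(1))/\kappa$. Exact line search can be far slower. For all large $\kappa$, we construct a function of $O(\ln\kappa)$ variables on which its error after $k$ iterations is at least $(1-C/\kappa^2)^k$ times the initial error, for every $k$. Hence the order $\kappa^2$ given by the Polyak-{\L}ojasiewicz inequality is optimal for this rule. We also prove that such an example requires logarithmic dimension. The construction rests on an interpolation theorem for smooth strongly quasiconvex functions.
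\end{abstract}

\section{Introduction}

Let $h:\R^n\to\R$ have an $L$-Lipschitz gradient. We consider the problem
\[
 h^*:=\min_{x\in\R^n}\,h(x)
\]
and the gradient iteration
\begin{equation}\label{grad}
 x^{k+1}=x^k-\beta_k\nabla h(x^k),\quad\forall~k\geq0.
\end{equation}
Two classical choices of $\beta_k$ are a constant stepsize and exact line search, which minimizes $h$ along the ray. If $h$ is strongly convex with modulus $\gamma$ and $\kappa:=L/\gamma$, then exact line search and the best constant stepsize have the same worst-case linear rate, with $\Theta(\kappa)$ iterations per digit of accuracy (see \cite{KGT,Nes}).

The strongly quasiconvex functions of Polyak \cite{P} form a larger class, whose members still have convex sublevel sets and a unique minimizer \cite{Lara}. For this class, Lara, Marcavillaca and Vuong proved that \eqref{grad} converges linearly with stepsizes below $\gamma/L^2$, and that the squared distance to the minimizer contracts by the factor $1-1/(4\kappa^2)$ when $\beta_k=\gamma/(2L^2)$ \cite[Theorem 20 and Remark 21]{LMV}. They also obtained a Polyak-{\L}ojasiewicz inequality with modulus $\gamma^2/(2L)$ \cite[Proposition 7]{LMV} (see also \cite{Kor}). For exact line search, this inequality gives the same factor $1-1/(4\kappa^2)$ for the function values.

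It is natural to ask whether the square is necessary. For suitable constant stepsizes it is not, because the functions in question are strongly quasar-convex \cite[Section 3.3]{KL}, and the rates collected in \cite[Table 1]{Her} then give the order $\kappa$. Exact line search decreases $h$ at least as much as any other step from the same point, so one might expect the order $\kappa$ for it too. To our knowledge, the best lower bound for this rule on this class was the order $\kappa$ attained by convex quadratics. The lower bounds known under the restricted secant inequality \cite{GIGM}, quasar-convexity \cite{HSS} and the Polyak-{\L}ojasiewicz inequality \cite{YFL} concern classes without convex sublevel sets. They also apply to constant stepsizes, so they do not separate the two rules.

Our first contribution is the exact rate for constant stepsizes. The distance to the minimizer contracts as if $h$ were strongly convex with an explicit modulus $\widehat\gamma\in\,]\gamma/2,\gamma]$, and the resulting factor is attained when $n=1$ (Theorem \ref{th:const}).

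Our second and main contribution is that the square is necessary for exact line search. There is an absolute constant $C$ such that, if $\kappa\geq C$ and $n\geq C\ln\kappa$, then some function in the class and some starting point give
\[
 h(x^k)-h^*\geq\left(1-\frac{C}{\kappa^2}\right)^k(h(x^0)-h^*),\quad\forall~k\geq0
\]
(Theorem \ref{th:main}). In this example, the iterates approach the minimizer during about $\kappa$ short steps. Then two long steps, which barely decrease $h$, move them away again in new directions, and the pattern repeats. Many directions are needed, since exact line search always halves the error within $O(\kappa^2\sqrt{n/\ln\kappa})$ iterations (Theorem \ref{th:dim}).

Section \ref{sec:2} fixes the notation and recalls the results that we use. Section \ref{sec:3} contains a sector inequality and an interpolation theorem for smooth strongly quasiconvex functions. In Section \ref{sec:4}, we apply them to the two stepsize rules and examine the role of the dimension.

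\section{Preliminaries}\label{sec:2}

We equip $\R^n$ with the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, and write $S_\lambda(h):=\{x:h(x)\leq\lambda\}$ and $t_\pm:=\max\{\pm t,0\}$. A function $h:\R^n\to\R$ is called
\begin{itemize}
\item[$(a)$] strongly quasiconvex with modulus $\gamma>0$ if, for all $x,y\in\R^n$ and $\lambda\in[0,1]$,
\[
 h(\lambda y+(1-\lambda)x)\leq\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2;
\]
\item[$(b)$] $L$-smooth if it is differentiable and $\nabla h$ is $L$-Lipschitz on $\R^n$;
\item[$(c)$] $M$-semiconcave if $h-\frac M2\|\cdot\|^2$ is concave.
\end{itemize}
The class of functions satisfying $(a)$ and $(b)$ is denoted by $\mathcal Q_{\gamma,L}(\R^n)$. Each member has exactly one minimizer $\overline x$ by \cite[Corollary 3]{Lara}. Property $(a)$ passes, with the same modulus, to real-valued pointwise suprema. A function $h$ is $L$-smooth if and only if $h$ and $-h$ are $L$-semiconcave, and in that case
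\begin{equation}\label{descent}
 h(y)\leq h(x)+\ip{\nabla h(x)}{y-x}+\frac L2\|y-x\|^2,\quad\forall~x,y\in\R^n.
\end{equation}

\begin{lemma}\label{lem:char}{\rm(\cite{VNC}; see \cite[Theorem 3]{LMV})}
A differentiable function $h:\R^n\to\R$ is strongly quasiconvex with modulus $\gamma$ if and only if, for all $x,y\in\R^n$,
\begin{equation}\label{char}
 h(x)\leq h(y)~\Longrightarrow~\ip{\nabla h(y)}{x-y}\leq-\frac\gamma2\|x-y\|^2.
\end{equation}
\end{lemma}

Let $h\in\mathcal Q_{\gamma,L}(\R^n)$. Taking $x=\overline x$ in \eqref{char}, integrating along rays and using \eqref{descent}, we get
\begin{equation}\label{growth}
 \|\nabla h(y)\|\geq\frac\gamma2\|y-\overline x\|,\qquad
 \frac\gamma4\|y-\overline x\|^2\leq h(y)-h^*\leq\frac L2\|y-\overline x\|^2.
\end{equation}
These bounds contain the Polyak-{\L}ojasiewicz inequality of \cite[Proposition 7]{LMV}:
\begin{equation}\label{PL}
 \|\nabla h(y)\|^2\geq\frac{\gamma^2}{2L}(h(y)-h^*).
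\end{equation}
They also apply to the restriction of $h$ to a line. In particular, the only critical point of such a restriction is its minimizer.

The conjugate of a convex function $\Phi:\R^n\to\R$ is $\Phi^*(x):=\sup_p\{\ip px-\Phi(p)\}$. The relations $x\in\partial\Phi(p)$, $p\in\partial\Phi^*(x)$ and $\Phi(p)+\Phi^*(x)=\ip px$ are equivalent. The subdifferential of a finite maximum of differentiable convex functions is the convex hull of the active gradients (see \cite{HL}). We also need a standard test for semiconcavity.

\begin{lemma}\label{lem:touch}
Let $f:\R^n\to\R$ be continuous. Suppose that near each $x$ there is a $C^2$ function $\widetilde f\geq f$ with $\widetilde f(x)=f(x)$ and $\nabla^2\widetilde f(x)\preceq MI$. Then $f$ is $M$-semiconcave.
\end{lemma}

\begin{proof}
Let $M'>M$. If $f-\frac{M'}2\|\cdot\|^2$ is not concave then, after subtracting an affine function, it has an interior minimum on some segment. At that point, the same function with $\widetilde f$ in place of $f$ has a local minimum and a negative second derivative along the segment, which is impossible. Now let $M'\downarrow M$.
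\end{proof}

\section{Smooth Strongly Quasiconvex Functions}\label{sec:3}

\subsection{A Sector Inequality}

Let $\widehat\gamma$ be the positive solution of $\widehat\gamma=\frac\gamma2(1+\sqrt{\widehat\gamma/L})$, that is,
\[
 \widehat\gamma=L\left(\frac{1+\sqrt{1+8\kappa}}{4\kappa}\right)^2.
\]
The next inequality is classical for functions that are strongly convex with modulus $\widehat\gamma$ \cite[Theorem 2.1.12]{Nes}.

\begin{proposition}\label{pr:sector}
Let $h\in\mathcal Q_{\gamma,L}(\R^n)$. Then $\gamma/2<\widehat\gamma\leq\gamma\leq L$ and, for all $x\in\R^n$,
\begin{equation}\label{sector}
 (L+\widehat\gamma)\ip{\nabla h(x)}{x-\overline x}\geq L\widehat\gamma\|x-\overline x\|^2+\|\nabla h(x)\|^2.
\end{equation}
\end{proposition}

\begin{proof}
We may assume $\overline x=0$, $h^*=0$ and $L=1$. Write $a:=\widehat\gamma$. For $x\neq0$, put $g:=\nabla h(x)$ and $r:=\sqrt{2h(x)}$. By \eqref{growth} and \eqref{char}, the sublevel set lies between two closed balls:
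\begin{equation}\label{balls}
 \mathbb B(0,r)\subseteq S_{h(x)}(h)\subseteq\mathbb B(x-g/\gamma,\|g\|/\gamma).
\end{equation}
Let $m:=\inf_{y\neq0}2h(y)/\|y\|^2\in[\gamma/2,1]$. Applying \eqref{char} to the points $-rx/\|x\|$ and $x$ gives
\[
 \ip gx\geq\frac\gamma2\|x\|(\|x\|+r)\geq\frac\gamma2(1+\sqrt m)\|x\|^2.
\]
Integration along rays yields $m\geq\frac\gamma2(1+\sqrt m)$, so $a\leq m\leq1$. This proves the first assertion, as well as $h\geq\frac a2\|\cdot\|^2$ and $\|g\|\geq a\|x\|$. If $a=1$, then $h=\frac12\|\cdot\|^2$ and \eqref{sector} is clear.

Let $a<1$. By rescaling, assume $\|x\|=1$. Put $G:=\|g\|\in[a,1]$ and $s:=(a+G^2)/(1+a)$, so that $as\leq G^2\leq s$ and $s-G^2=a(1-s)$. Suppose that \eqref{sector} fails, that is, $\ip gx<s$. From \eqref{descent} with $y=(x-g)/(1-a)$ and $h(y)\geq\frac a2\|y\|^2$, we obtain
\[
 r^2\geq G^2+\frac a{1-a}\|x-g\|^2=\frac{(1+a)s-2a\ip gx}{1-a}>s.
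\]
Thus $\|x-g/\gamma\|\leq G/\gamma-\sqrt s$ by \eqref{balls}. Squaring and using $\gamma/2=a/(1+\sqrt a)$,
\[
 \ip gx\geq G\sqrt s+\frac\gamma2(1-s)=G\sqrt s+(\sqrt s-G)\frac{\sqrt s+G}{1+\sqrt a}\geq s,
\]
a contradiction.
\end{proof}

\subsection{An Interpolation Theorem}

We will prescribe a slow trajectory and then fit a function to it, a strategy used for convex counterexamples in \cite{BP}. The data below satisfy convex interpolation inequalities at short range, but only quasiconvex ones at long range.

\begin{definition}\label{def:adm}
Let $A\geq2$ and $\eps>0$, and let $\{e_i\}_{i\geq0}$ be unit vectors in $\R^n$. A sequence $\{(x^k,g^k,H_k)\}_{k\geq0}$ in $\R^n\times\R^n\times\R$, with $H_k$ strictly decreasing to $0$, is $(A,\eps)$-admissible if the following conditions hold for all $k$:
\begin{itemize}
\item[$(a)$] $x^k$ is a combination of the vectors $e_i$ with $|i+\eps^{-1}\ln H_k|\leq A$, with nonnegative coefficients whose sum is at most $A\sqrt{H_k}$.
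\item[$(b)$] $\|g^k\|\leq A\eps\sqrt{H_k}$ and $\ip{g^k}{x^k}\geq\eps H_k/A$.
\item[$(c)$] Each pair $k<l$ is far or near. It is far if
\[
 \min\{H_k-H_l,\ \ip{g^k}{x^k-x^l}\}\geq\eps H_k/A.
\]
It is near if $\|g^k\|=\|g^l\|$ and, with $B_{kl}:=H_l-H_k-\ip{g^k}{x^l-x^k}$,
\[
 \frac{\eps\sqrt{H_k}}A\|x^k-x^l\|\leq H_k-H_l\leq A\eps H_k,\qquad
 \min\{B_{kl},B_{lk}\}\geq\frac{\|g^k-g^l\|^2}A.
\]
\end{itemize}
\end{definition}

An interpolating function must have gradients of size $\eps\sqrt{H_k}$ at the data points, although its average slope between $0$ and $x^k$ is of size $\sqrt{H_k}$. The following auxiliary function will let us pass between these two sizes with bounded curvature. Note that the constants in part $(a)$ are absolute.

\begin{lemma}\label{lem:kernel}
Let $n\geq2$, $\delta\in\,]0,\frac1{10}]$, $\nu\in\,]0,\frac12]$ and $K>0$. Let $\{e_i\}_{i\geq0}$ be unit vectors with $|\ip{e_i}{e_j}|\leq\delta^2/2$ whenever $0<K|i-j|\leq2/\nu$. Then there is a differentiable convex function $\Psi:\R^n\to\R$, of class $C^2$ with positive definite Hessian outside the origin, such that for all $p\neq0$, with
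\[
 u:=\frac p{\|p\|},\qquad R:=\|p\|^\nu,\qquad V:=\frac{\ip{\nabla\Psi(p)}p-\Psi(p)}{\|p\|R},
\]
the following assertions hold:
\begin{itemize}
\item[$(a)$] $\|p\|R\leq\Psi(p)\leq2\|p\|R$, $\|\nabla\Psi(p)\|\leq4R$, $\|\nabla^2\Psi(p)\|\leq4R/\|p\|$ and $\nu\leq V\leq1$.
\item[$(b)$] $\displaystyle(\nabla^2\Psi(p))^{-1}\preceq\frac{\|p\|}R\left(\frac{uu^T}V+C\min\left\{\frac1V,\frac V\nu\right\}I\right)$.
\item[$(c)$] If $\ip u{e_i}\geq3\delta$, then $V\geq c/(1+(\ln\|p\|+Ki)^2)$.
\end{itemize}
The constants $c,C>0$ depend only on $\delta$.
\end{lemma}

\begin{proof}
Let $\eta\in\,]0,1]$ be a parameter; the constants do not depend on it until it is fixed. For $t\in\R$ and $s\in[-1,1]$, define
\begin{gather*}
 T:=\sqrt{t^2+\eta^{-2}},\qquad y:=s/\delta-2,\qquad z:=\nu T+y_-^4,\\
 \overline v:=T^{-2}y_+^4+\nu z^{-1/2},\qquad v(t,s):=(1-z)_+^3\,\overline v.
\end{gather*}
The function $v$ is of class $C^2$ and $0\leq v\leq C$. It vanishes, together with its first two derivatives, unless $z<1$, which requires $|t|<1/\nu$ and $s>\delta$. On the set $\{z<1\}$ we have
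\begin{equation}\label{vbounds}
 \overline v\leq C(\nu+v),\qquad
 |\partial_tv|+|\partial_sv|^2\leq C\frac\nu z\,\overline v,\qquad
 \frac\nu z\leq\min\left\{\eta,\frac{\overline v^2}\nu\right\}.
\end{equation}
For the first bound, $\overline v\leq8v$ if $z\leq\frac12$ and $\overline v\leq C\nu$ otherwise. The third is immediate. For the second, if $y\geq0$, then $\nu/z=1/T\geq\nu$, $|\partial_tv|\leq(3\nu+2/T)\overline v$ and $|\partial_sv|^2\leq CT^{-4}y^6\leq C\overline v/T$. If $y<0$, then $v=\nu z^{-1/2}(1-z)^3$, $|\partial_tz|\leq\nu$ and $|\partial_sz|\leq Cz^{3/4}$, so both terms are at most $C\nu^2z^{-3/2}$. We also have
\begin{equation}\label{vint}
 \int_\R\left(v+|\partial_sv|+|\partial_s^2v|\right)dt\leq C,\quad\forall~s\in[-1,1].
\end{equation}
Indeed, $\int_\R T^{-2}dt\leq\pi$ and $\int_{|t|<1/\nu}\sqrt{\nu/|t|}\,dt=4$. This handles $v$, and also its derivatives when $y\geq0$. When $y<0$, both derivatives are at most $C\nu y^2(\nu|t|+y^4)^{-3/2}$ in absolute value, and this function has integral $4C$.

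For a unit vector $u$, set
\[
 V(t,u):=\nu+\eta\sum_{i\geq0}v(t+Ki,\ip u{e_i}),\qquad
 w(t,u):=\int_{-\infty}^t\ee^{\nu\tau}V(\tau,u)\,d\tau.
\]
Define $\Psi(0):=0$ and $\Psi(p):=\|p\|w(t,u)$, where $t=\ln\|p\|$ and $u=p/\|p\|$.

Suppose that $m$ indices $i$ satisfy $\ip u{e_i}\geq\delta$ and have $Ki$ in an interval of length $2/\nu$. Summing these $e_i$ gives $m^2\delta^2\leq m+m^2\delta^2/2$, so $m\leq2/\delta^2$. Hence at most $2/\delta^2$ terms of the sum defining $V(t,u)$ are nonzero, and $\nu\leq V\leq\nu+C\eta$.

By \eqref{vint}, the contribution of the index $i$ to $w$, and to its gradient $\nabla_uw$ and Hessian $\nabla_u^2w$ on the sphere, is at most $C\eta\ee^{-\nu Ki}$. These bounds are summable, so $w$ is of class $C^2$. The contribution vanishes unless $\ip u{e_i}\geq\delta$ and $-Ki\leq t+1/\nu$. Grouping the numbers $Ki$ into intervals of length $2/\nu$, and noting that $R=\ee^{\nu t}$, we obtain
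\begin{equation}\label{wbounds}
 w\geq R,\qquad |w-R|+\|\nabla_uw\|+\|\nabla_u^2w\|\leq C\eta R.
\end{equation}
Put $E:=|\partial_tV|+4\|\nabla_uV\|^2$. By \eqref{vbounds}, each nonzero term has $\eta\overline v\leq CV$, and therefore $E\leq CV\min\{\eta,V^2/(\eta^2\nu)\}$. We now fix $\eta$, depending only on $\delta$, so small that $V\leq1$, that $C\eta\leq\frac14$ in \eqref{wbounds}, and that
\begin{equation}\label{Ebound}
 E\leq\min\{V/4,\ CV^3/\nu\}.
\end{equation}

In polar coordinates, $\nabla\Psi(p)=(w+RV)u+\nabla_uw$, so $V(t,u)$ is the quantity $V$ of the statement. For $\alpha\in\R$ and $\xi\perp u$, the quadratic form of $\frac{\|p\|}R\nabla^2\Psi(p)$ at $\alpha u+\xi$ equals
\[
 ((1+\nu)V+\partial_tV)\alpha^2+2\alpha\ip{\nabla_uV}\xi
 +\left(\frac wR+V\right)\|\xi\|^2+\frac{\ip{\nabla_u^2w\,\xi}\xi}R.
\]
This expression lies between $(V-E)\alpha^2+\frac12\|\xi\|^2$ and $4(\alpha^2+\|\xi\|^2)$. We deduce $(a)$, differentiability at $0$ and convexity. Part $(b)$ follows from $1/(V-E)\leq1/V+2E/V^2$, relation \eqref{Ebound} and $\min\{1/V,V/\nu\}\geq1$. Under the hypothesis of $(c)$, the $i$-th term has $y\geq1$. Then $V\geq\eta T^{-2}/8$ if $\nu T\leq\frac12$, while $V\geq\nu\geq1/(2T)$ otherwise. This proves $(c)$.
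\end{proof}

We can now state the interpolation theorem. Its proof uses interpolation through the conjugate, as in \cite{THG}, a convexifying power transformation (see \cite{ADSZ}) and the regularization of Lasry and Lions \cite{LL}. The difficulty is to keep the smoothness constant independent of $\eps$.

\begin{theorem}\label{th:interp}
For every $A\geq2$ there are $\delta,\sigma,\eps_0\in\,]0,\frac1{10}]$ with the following property. Let $n\geq2$ and $\eps\in\,]0,\eps_0]$, and let $\{e_i\}_{i\geq0}$ be unit vectors such that
\begin{equation}\label{orth}
 0<|i-j|\leq\eps^{-2}~\Longrightarrow~|\ip{e_i}{e_j}|\leq\delta^2/2.
\end{equation}
Then, for every $(A,\eps)$-admissible sequence, there is $h\in\mathcal Q_{\sigma\eps/2,\,1/\sigma}(\R^n)$ with $\overline x=0$, $h^*=0$, and $h(x^k)=H_k$, $\nabla h(x^k)=g^k$ for all $k\geq0$.
\end{theorem}

\begin{proof}
We fix parameters $K$, $r$, $\delta$, $\sigma$, $\eps_0$ in this order, each depending only on $A$. The positive constants $c$, $C$, and those implicit in $O(\cdot)$ and in the two-sided estimate $\asymp$, may depend on $A$ and on those of $K,r,\delta$ already fixed. They never depend on $\sigma$ or $\eps$, which are assumed small throughout. Choose $K\geq3A$ with $3KA^2\ee^{-K/A}\leq\frac12$, and put
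\[
 q:=\frac K\eps+\frac12,\qquad\nu:=\frac1{2q-1}=\frac\eps{2K},\qquad\mu:=\sigma\eps,\qquad\rho_k:=\sqrt{H_k}.
\]
We will build a convex function $F$ and obtain $h$ by regularizing $F^{1/q}+\frac\mu2\|\cdot\|^2$.

\medskip\noindent\emph{Step 1: The data for $F$.} Define
\begin{gather*}
 y^k:=x^k+\sigma g^k,\qquad\widetilde g^k:=g^k-\mu y^k,\qquad
 f_k:=H_k+\frac\sigma2\|g^k\|^2-\frac\mu2\|y^k\|^2,\\
 F_k:=f_k^q,\qquad p^k:=qf_k^{q-1}\widetilde g^k,\qquad
 S_{kl}:=F_l-F_k-\ip{p^k}{y^l-y^k}.
\end{gather*}
Admissibility gives $\|x^k\|\leq A\rho_k$ and $\|g^k\|\asymp\eps\rho_k$. Hence $y^k=x^k+O(\sigma\eps\rho_k)$, $f_k=(1+O(\sigma\eps))H_k$, $F_k=(1+O(\sigma))H_k^q$, and
\begin{equation}\label{sizes}
 p^k=\frac{qF_k}{H_k}\left(g^k+O(\sigma\eps\rho_k)\right),\qquad
 \|p^k\|\asymp\frac{F_k}{\rho_k}\asymp H_k^{K/\eps},\qquad\|p^k\|^\nu\asymp\rho_k.
\end{equation}
We claim that, for all $k$ and $l$,
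\begin{gather}
 \ip{p^k}{y^k}\geq2F_k,\qquad S_{kl}+F_l\geq cF_k,\label{slack1}\\
 S_{kl}\geq c\eps(F_k+F_l)\min\left\{1,\frac{\|p^k-p^l\|^2}{\|p^k\|^2}\right\}.\label{slack2}
\end{gather}
The first inequality holds because $\ip{p^k}{y^k}\geq(K/A-O(\sigma))F_k$. The others are trivial when $k=l$.

Let $k<l$ be a far pair. In the same way $\ip{p^k}{y^k-y^l}\geq2F_k$, so $S_{kl}\geq F_k+F_l$. Moreover, $S_{lk}\geq F_k+F_l-\|p^l\|\|y^k\|$, and
\[
 \|p^l\|\|y^k\|\leq3KA^2(H_l/H_k)^{K/\eps}F_k\leq3KA^2\ee^{-K/A}F_k\leq F_k/2.
\]
Thus the claim holds for far pairs in both orders.

Now let $k,l$ be a near pair, in either order. Then $F_k\asymp F_l$ and $\rho_k\asymp\rho_l$. Put $\Delta:=\|y^l-y^k\|$, $\Gamma:=\|g^l-g^k\|$ and $\Theta:=q(f_l/f_k-1)$. Adding the bounds on $B_{kl}$ and $B_{lk}$ gives $\Gamma\leq A\|x^l-x^k\|$, whence $\Delta\leq2\|x^l-x^k\|$. Since $\|g^k\|=\|g^l\|$,
\[
 |f_l-f_k|\geq|H_l-H_k|-C\sigma\eps\rho_k\Delta\geq c\eps\rho_k\Delta.
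\]
Therefore $c\Delta/\rho_k\leq|\Theta|\leq C$. A direct expansion, followed by Taylor's formula for the first bracket, gives
\begin{align*}
 \frac{S_{kl}}{F_k}&=\left[\left(1+\frac\Theta q\right)^q-1-\Theta\right]+\frac q{f_k}\left[B_{kl}+\frac\sigma2\Gamma^2-\frac\mu2\Delta^2\right]\\
 &\geq(c-C\sigma)\Theta^2+c\frac{\Gamma^2}{\eps\rho_k^2}.
\end{align*}
The definition of $p^k$ also gives $\|p^k-p^l\|/\|p^k\|\leq C(|\Theta|+\Gamma/(\eps\rho_k))$, and the claim follows.

\medskip\noindent\emph{Step 2: The function $F$.} Let $\Psi$ be given by Lemma \ref{lem:kernel}, whose hypothesis follows from \eqref{orth}. Until $\delta$ is fixed, we use only part $(a)$ of that lemma. It gives $\Psi(p^k)\asymp F_k$. It also shows that $D(p,p'):=\Psi(p)-\Psi(p')-\ip{\nabla\Psi(p')}{p-p'}$ satisfies, for $p\neq0$,
\begin{equation}\label{breg}
 D(p,p')\leq64(\Psi(p)+\Psi(p'))\min\left\{1,\frac{\|p-p'\|^2}{\|p\|^2}\right\}.
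\end{equation}
To see this, use the Hessian bound if $\|p-p'\|\leq\|p\|/2$. Otherwise use the gradient bound and $D(p,p')\leq\ip{\nabla\Psi(p)-\nabla\Psi(p')}{p-p'}$.

Let $\Phi$ be the supremum of the following convex functions, which we call pieces: $2r\Psi$ and, for $k\geq0$,
\begin{align*}
 \Phi_k^\sharp(p)&:=\ip p{y^k}-F_k+\eps rD(p,p^k),\\
 \Phi_k^\flat(p)&:=\ip p{y^k}-2F_k+r\Psi(p).
\end{align*}
The piece $\Phi_k^\sharp$ interpolates the $k$-th datum, and $\Phi_k^\flat$ takes over from it when $\|p\|$ is much larger than $\|p^k\|$. We have $\Phi_k^\sharp(p^k)\geq F_k$ and
\begin{align*}
 \Phi_k^\sharp(p^k)-\Phi_l^\sharp(p^k)&=S_{kl}-\eps rD(p^k,p^l),\\
 \Phi_k^\sharp(p^k)-\Phi_l^\flat(p^k)&=S_{kl}+F_l-r\Psi(p^k).
\end{align*}
By \eqref{slack1}--\eqref{breg}, we can fix $r\in\,]0,1]$ so that $\Phi(p^k)=\Phi_k^\sharp(p^k)$ for all $k$. Then $y^k\in\partial\Phi(p^k)$, and $F:=\Phi^*$ satisfies
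\begin{equation}\label{Fdata}
 F(y^k)=F_k,\qquad p^k\in\partial F(y^k).
\end{equation}

Every piece has the form $\ip pz-b+\lambda r\Psi(p)$ with $\lambda\in\{\eps,1,2\}$. For $2r\Psi$ we have $z=0$ and $b=0$. For the two pieces of index $k$,
\begin{equation}\label{pieces}
 \|z-x^k\|\leq C\eps\rho_k,\qquad F_k/2\leq b\leq2F_k.
\end{equation}
For these pieces, \eqref{sizes} shows that
\begin{equation}\label{positive}
 \ip pz\geq b~\Longrightarrow~\|p\|\geq c\|p^k\|~\text{ and }~\|p\|^\nu\geq c\rho_k.
\end{equation}
Consequently $\Phi(p)\asymp\|p\|^{1+\nu}$. For $\alpha>0$, the conjugate of $\alpha\|p\|^{1+\nu}$ is $\nu\alpha(\|x\|/((1+\nu)\alpha))^{2q}$. Since $\nu^{1/q}\asymp1$, the function $f:=F^{1/q}$ is continuous and
\begin{equation}\label{fsize}
 f(x)\asymp\|x\|^2.
\end{equation}

\medskip\noindent\emph{Step 3: The active pieces.} Fix $p\neq0$ and let $u,R,V$ be as in Lemma \ref{lem:kernel}. Since $\rho_k\to0$, all but finitely many pieces lie below $2r\Psi$ near $p$. Thus $\Phi$ is locally a finite maximum.

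Suppose that a piece of index $k$ is active at $p$. Comparison with $2r\Psi$ gives $\ip pz\geq b+r\|p\|R$. By \eqref{pieces} and \eqref{positive}, we get $\Lambda:=\|p\|/\|p^k\|\geq c$, $R\geq c\rho_k$ and $\ip u{x^k}\geq c\rho_k$. Definition \ref{def:adm}$(a)$ and \eqref{sizes} then provide an index $i$ with
\[
 \ip u{e_i}\geq c_0,\qquad\bigl|\ln\|p^k\|+Ki\bigr|\leq C,
\]
where $c_0>0$ does not depend on $\delta$. We fix $\delta:=\min\{c_0/3,1/10\}$. Lemma \ref{lem:kernel}$(c)$ yields $V\geq c/(1+\ln^2\Lambda)$, and hence
\begin{equation}\label{bsmall}
 b\leq C\|p^k\|\rho_k\leq C\|p\|R/\Lambda\leq C\|p\|RV^3.
\end{equation}
If the active piece is $\Phi_k^\sharp$, then $\Phi_k^\sharp(p)\geq\Phi_k^\flat(p)$ and \eqref{breg} give $\Psi(p)\leq CF_k$. In that case $\Lambda\leq C$, so
\begin{equation}\label{sharp}
 V\geq c,\qquad b\geq c\|p\|R.
\end{equation}

\medskip\noindent\emph{Step 4: Semiconcavity of $f$.} Let $x\neq0$ and $p\in\partial F(x)$. Then $p\neq0$ by \eqref{fsize}, and $x\in\partial\Phi(p)$. Hence some convex combination $(\overline z,\overline b,\overline\lambda)$ of the parameters of the active pieces satisfies $x=\overline z+\overline\lambda r\nabla\Psi(p)$. In particular, $\|x\|\leq CR$. The same combination of pieces lies below $\Phi$ and equals $\Phi$ at $p$. Its conjugate $\widetilde F$ therefore lies above $F$ and equals $F$ at $x$. By the inverse function theorem, $\widetilde F$ is of class $C^2$ near $x$, with
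\[
 \nabla\widetilde F(x)=p,\qquad\nabla^2\widetilde F(x)=(\overline\lambda r\nabla^2\Psi(p))^{-1}.
\]
It follows that $F$ is differentiable at $x$. Together with \eqref{fsize}, this shows that $f$ is differentiable everywhere.

From $F(x)=\ip px-\Phi(p)$, we obtain
\[
 F(x)=\|p\|RW,\quad\text{where}\quad W:=W_0+\frac{\overline b}{\|p\|R},\quad W_0:=\overline\lambda rV.
\]
Each active piece either has $\lambda\geq1$ or satisfies \eqref{sharp}, so $W\geq cV\geq c\nu$. We claim that
\begin{equation}\label{key}
 \nabla^2\widetilde F(x)-\frac{pp^T}{F(x)}\preceq C\frac{\|p\|}R\frac V\nu I.
\end{equation}
If some $\Phi_k^\sharp$ is active, this follows from Lemma \ref{lem:kernel}$(b)$, because $V\geq c$ and $\overline\lambda\geq\eps=2K\nu$. Otherwise $\overline\lambda\geq1$, and the same lemma bounds the left-hand side by
\[
 \frac{\|p\|}R\left[\left(\frac1{W_0}-\frac1W\right)uu^T+C\frac V\nu I\right].
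\]
By \eqref{bsmall}, $1/W_0-1/W\leq(W-W_0)/W_0^2\leq CV$, which proves \eqref{key}. Since $f(x)\leq CR^2$ and $1/q\leq2\nu$, we conclude that
\[
 \nabla^2(\widetilde F^{1/q})(x)=\frac{f(x)}{qF(x)}\left(\nabla^2\widetilde F(x)-\frac{pp^T}{F(x)}\right)+\frac{f(x)}{q^2F(x)^2}pp^T\preceq CI.
\]
At $x=0$, we use the upper bound $C\|\cdot\|^2$ from \eqref{fsize}. By Lemma \ref{lem:touch}, the function $\phi:=f+\frac\mu2\|\cdot\|^2$ is $M$-semiconcave, with $M>0$ independent of $\sigma$ and $\eps$.

\medskip\noindent\emph{Step 5: Strong quasiconvexity of $\phi$.} Let $\phi(x)\leq\phi(y)$. By \eqref{fsize}, $\|x\|\leq C\|y\|$, and we may assume $y\neq0$. Put $d:=\frac\mu2(\|y\|^2-\|x\|^2)$ and $\xi:=qd/f(y)$. Then $f(x)\leq f(y)+d$, $\xi\leq C\sigma\leq1$ and $|d|\leq C\mu\|y\|\|x-y\|$. Using the convexity of $f^q$ and the inequality $\ee^\xi-1\leq\xi+\xi^2$, we get
\begin{align*}
 \ip{\nabla f(y)}{x-y}&\leq\frac{f(y)}q\left[\left(\frac{f(x)}{f(y)}\right)^q-1\right]\leq\frac{f(y)}q(\ee^\xi-1)\\
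 &\leq d+\frac{qd^2}{f(y)}\leq d+C\sigma\mu\|x-y\|^2.
\end{align*}
We add $\ip{\mu y}{x-y}=-d-\frac\mu2\|x-y\|^2$ and take $C\sigma\leq\frac14$. By Lemma \ref{lem:char}, $\phi$ is strongly quasiconvex with modulus $\mu/2$.

\medskip\noindent\emph{Step 6: Regularization.} Fix $\sigma\leq1/(2M)$, and then $\eps_0$, small enough for the preceding steps. Define
\[
 h(x):=\sup_{y\in\R^n}\left\{\phi(y)-\frac{\|y-x\|^2}{2\sigma}\right\}
 =\sup_{z\in\R^n}\left\{\phi(x+z)-\frac{\|z\|^2}{2\sigma}\right\}.
\]
The first expression in braces is strongly concave in $y$. Thus $h$ is finite, and the maximizer is characterized by $y=x+\sigma\nabla\phi(y)$. After subtracting $\|x\|^2/(2\sigma)$, that expression is jointly concave in $(x,y)$, because the quadratic form $\frac M2\|y\|^2-(\|y-x\|^2+\|x\|^2)/(2\sigma)$ is nonpositive. Hence $h$ is $(1/\sigma)$-semiconcave. Since $h+\|\cdot\|^2/(2\sigma)$ is a supremum of affine functions, $h$ is $(1/\sigma)$-smooth. The second expression shows that $h$ is strongly quasiconvex with modulus $\mu/2=\sigma\eps/2$.

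By \eqref{Fdata}, $\phi(y^k)=H_k+\frac\sigma2\|g^k\|^2$ and $\nabla\phi(y^k)=g^k$. So $y^k$ is the maximizer for $x=x^k$, which gives $h(x^k)=H_k$ and $\nabla h(x^k)=(y^k-x^k)/\sigma=g^k$. Likewise $h(0)=0$, while $h\geq\phi\geq0$.
\end{proof}

\section{Steepest Descent Method}\label{sec:4}

We now apply the previous results to the following scheme.

\begin{algorithm}[H]
\caption{Gradient method}\label{GM}
\begin{description}
\item[Step 0.] Choose $x^0\in\R^n$ and set $k=0$.
\item[Step 1.] If $\nabla h(x^k)=0$, stop (all later iterates are understood to be $x^k$). Otherwise, select $\beta_k>0$.
\item[Step 2.] Set $x^{k+1}=x^k-\beta_k\nabla h(x^k)$, increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

\subsection{Constant Stepsizes}

\begin{theorem}\label{th:const}
Let $0<\gamma\leq L$ and $\beta>0$, and put $\omega:=\max\{|1-\beta\widehat\gamma|,|1-\beta L|\}$. For every $h\in\mathcal Q_{\gamma,L}(\R^n)$, Algorithm \ref{GM} with $\beta_k=\beta$ satisfies
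\[
 \|x^k-\overline x\|\leq\omega^k\|x^0-\overline x\|,\quad\forall~k\geq1.
\]
For $n=1$, there are $h$ and $x^0\neq\overline x$ for which equality holds for all $k$. The smallest factor is $(L-\widehat\gamma)/(L+\widehat\gamma)$, obtained at $\beta=2/(L+\widehat\gamma)$.
\end{theorem}

\begin{proof}
Assume $\overline x=0$. Relation \eqref{sector} can be written as $\|\nabla h(x)-\frac{L+\widehat\gamma}2x\|\leq\frac{L-\widehat\gamma}2\|x\|$. By the triangle inequality, $\|x-\beta\nabla h(x)\|\leq\omega\|x\|$.

If $\beta\geq2/(L+\widehat\gamma)$, equality holds for $h(x)=\frac L2x^2$. Otherwise, take $h(x)=\frac{\widehat\gamma}2x_+^2+\frac L2x_-^2$ and $x^0=1$, so that $x^k=(1-\beta\widehat\gamma)^k$. The nonempty sublevel sets of this $L$-smooth function are the intervals $[-t\sqrt{\widehat\gamma/L},t]$ with $t\geq0$. At both endpoints $|h'|\geq\widehat\gamma t$, which is $\gamma/2$ times the length of the interval. Thus \eqref{char} holds.
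\end{proof}

\subsection{Exact Line Search}

From now on, the stepsizes are given by
\begin{equation}\label{els}
 \beta_k={\rm argmin}_{\beta>0}\ h(x^k-\beta\nabla h(x^k)).
\end{equation}
By Section \ref{sec:2}, $\beta_k$ is the only stepsize for which $\nabla h(x^{k+1})\perp\nabla h(x^k)$. Comparing it with the stepsize $1/L$ and using \eqref{PL}, we obtain
\begin{equation}\label{upper}
 h(x^{k+1})-h^*\leq h(x^k)-h^*-\frac{\|\nabla h(x^k)\|^2}{2L}\leq\left(1-\frac1{4\kappa^2}\right)(h(x^k)-h^*).
\end{equation}
Our main result shows that the order $\kappa^2$ cannot be improved, even asymptotically along a single trajectory.

\begin{theorem}\label{th:main}
There is an absolute constant $C\geq2$ with the following property. If $\kappa=L/\gamma\geq C$ and $n\geq C\ln\kappa$, then there are $h\in\mathcal Q_{\gamma,L}(\R^n)$ and $x^0\neq\overline x$ such that Algorithm \ref{GM} with the rule \eqref{els} satisfies, for all $k\geq0$,
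\begin{align}
 h(x^k)-h^*&\geq\left(1-\frac C{\kappa^2}\right)^k(h(x^0)-h^*),\label{lower}\\
 \|x^k-\overline x\|^2&\geq\frac18\left(1-\frac C{\kappa^2}\right)^k\|x^0-\overline x\|^2.\notag
\end{align}
\end{theorem}

\begin{proof}
Take $\delta,\sigma,\eps_0$ from Theorem \ref{th:interp} with $A=16$. Put $\eps:=2/(\sigma^2\kappa)$, which is as small as needed when $C$ is large.

\medskip\noindent\emph{The directions.} Let $P:=\lceil\eps^{-2}\rceil$ and $n_0:=\lceil16\delta^{-4}\ln P\rceil$. Draw $P$ independent uniform vectors from $\{\pm n_0^{-1/2}\}^{n_0}$. By Hoeffding's inequality, the inner product of a given pair exceeds $\delta^2/2$ in absolute value with probability at most $2\ee^{-n_0\delta^4/8}\leq2/P^2$. Hence there is an outcome in which no pair does so; number its vectors from $0$ to $P-1$. For large $C$, the space $\R^n$ contains four mutually orthogonal copies of $\R^{n_0}$. Let $e_i$ be the vector number $\lfloor i/4\rfloor\bmod P$, placed in the copy number $i\bmod4$. Then \eqref{orth} holds, and $e_i\perp e_{i'}$ unless $i\equiv i'\pmod4$.

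\medskip\noindent\emph{The trajectory.} Let $N$ be the largest even integer not exceeding $1/(2\eps)$, so that $N\geq1/(4\eps)$. Set $\alpha_{N-1}:=1$ and
\[
 d_m:=\max\{\eps,2^{m-N}\},\qquad\alpha_m:=\alpha_{m+1}+d_m,\qquad0\leq m\leq N-2.
\]
Then $1\leq\alpha_m\leq2$, $d_m\leq d_{m+1}\leq2d_m$, $d_{N-3}=\frac18$ and $d_{N-2}=\frac14$. Let $\theta:=\ee^{-\eps}$. For $k=jN+m$ with $j\geq0$ and $0\leq m<N$, define
\begin{align*}
 v^k&:=\theta^j\alpha_m\,e_{2j+(m\bmod2)},&x^k&:=v^k+v^{k+1},\\
 g^k&:=\eps\theta^j\frac{v^k-v^{k+2}}{\|v^k-v^{k+2}\|},&H_k&:=\theta^{2j}(1+\eps\alpha_m).
\end{align*}
The vectors $v^k$ and $v^l$ are orthogonal when $k-l$ is odd. Therefore
\begin{equation}\label{traj}
 x^k-x^{k+1}\text{ is a positive multiple of }g^k,\qquad g^{k+1}\perp g^k.
\end{equation}
If $m\leq N-3$, then $g^k=\eps\theta^je_{2j+(m\bmod2)}$. If $m\geq N-2$, then $v^k\perp v^{k+2}$ and $\|v^k-v^{k+2}\|\leq3\theta^j$; these are the two long steps.

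\medskip\noindent\emph{Admissibility.} We have $\theta^{2j}\leq H_k\leq\ee^{2\eps}\theta^{2j}\leq2\theta^{2j}$. The difference $H_k-H_{k+1}$ equals $\eps\theta^{2j}d_m$ if $m\leq N-2$. It is at least $\eps\theta^{2j}$ if $m=N-1$, because $\theta^2(1+2\eps)\leq1$. Thus $H_k$ decreases strictly to $0$. Condition $(a)$ of Definition \ref{def:adm} is immediate, and $(b)$ follows from $\ip{g^k}{x^k}\geq\eps\theta^{2j}/3$. It remains to classify the pairs $k<l$.

Suppose first that $l=jN+m'$ with $m<m'\leq N-3$. Then $\|g^k\|=\|g^l\|$, $H_k-H_l=\eps\theta^{2j}(\alpha_m-\alpha_{m'})$ and
\[
 \|x^k-x^l\|\leq\theta^j\sum_{i=m}^{m'-1}(d_i+d_{i+1})\leq3\theta^j(\alpha_m-\alpha_{m'}).
\]
If $l-k$ is even, then $g^k=g^l$ and $B_{kl}=B_{lk}=0$. If it is odd, then $B_{kl}=\eps\theta^{2j}d_{m'}$ and $B_{lk}=\eps\theta^{2j}d_m$, and both are at least $\eps^2\theta^{2j}=\frac12\|g^k-g^l\|^2$. So the pair is near.

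Suppose now that $l\geq jN+N-2$. Then $H_k-H_l\geq\eps\theta^{2j}/8$. Let $l'\in\{l,l+1\}$ have the parity of $k$, so that $\ip{g^k}{x^k-x^l}=\ip{g^k}{v^k-v^{l'}}$. If $v^{l'}$ is defined by the direction $e_{i'}$, then
\begin{equation}\label{small}
 |\ip{e_i}{v^{l'}}|\leq\theta^j/100\quad\text{whenever }2j\leq i<i'.
\end{equation}
This follows from \eqref{orth} when $i'-i\leq\eps^{-2}$, and from $\|v^{l'}\|\leq2\theta^j\ee^{-(1/\eps-\eps)/2}$ otherwise. For $m\leq N-3$, either $l'\in\{jN+N-2,jN+N-1\}$ or \eqref{small} applies to the direction of $g^k$. In both cases,
\[
 \ip{g^k}{x^k-x^l}\geq\eps\theta^{2j}(\alpha_m-\alpha_{N-2})\geq\eps\theta^{2j}/8.
\]
For $m\geq N-2$, relation \eqref{small} applies to the direction of $v^k$. It also applies to that of $v^{k+2}$, unless $v^{l'}$ is a positive multiple of $v^{k+2}$. Hence
\[
 \ip{v^k-v^{k+2}}{v^k-v^{l'}}=\|v^k\|^2-\ip{v^k}{v^{l'}}+\ip{v^{k+2}}{v^{l'}}\geq\left(1-\frac4{100}\right)\theta^{2j},
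\]
and again $\ip{g^k}{x^k-x^l}\geq\eps\theta^{2j}/8$. So the pair is far.

\medskip\noindent\emph{Conclusion.} Theorem \ref{th:interp} provides an interpolating function $h$ whose parameters have ratio $2/(\sigma^2\eps)=\kappa$. By \eqref{traj}, $\{x^k\}_k$ is the sequence generated by the rule \eqref{els}. Multiplying $h$ by $\sigma L$ places it in $\mathcal Q_{\gamma,L}(\R^n)$ and does not change this sequence. The gaps $d_m$ are nondecreasing and their sum is at most $1$, so $\alpha_0-\alpha_m\leq m/(N-1)\leq2m/N$. Consequently,
\[
 \frac{H_k}{H_0}\geq\ee^{-2\eps j-\eps(\alpha_0-\alpha_m)}\geq\ee^{-2\eps k/N}\geq(1-8\eps^2)^k.
\]
Similarly, $\|x^k\|^2\geq\theta^{2j}\geq(1-8\eps^2)^k$, while $\|x^0\|^2\leq8$. Both estimates follow for $C\geq32/\sigma^4$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[$(i)$] On the same function and from the same starting point, the stepsize $1/L$ gives $\|x^k-\overline x\|\leq(1-1/(2\kappa))^k\|x^0-\overline x\|$ by Theorem \ref{th:const}. Thus exact line search needs at least a constant times $\kappa$ as many iterations per digit of accuracy.
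\item[$(ii)$] The usual inexact line search conditions do not exclude this behaviour. In the example, the ratio
\[
 \frac{h(x^k)-h(x^{k+1})}{\beta_k\|\nabla h(x^k)\|^2}
\]
equals $d_m/(d_m+d_{m+1})\in[\frac13,\frac12]$ for $m\leq N-3$. As $\eps\to0$, we have $\alpha_0,\alpha_1\to2$, so for the two long steps it tends to $1/\sqrt{89}$ and $1/\sqrt5$. Hence it lies in $[\frac1{10},\frac12]$ for large $\kappa$. All the steps therefore satisfy the Goldstein and the strong Wolfe conditions \cite[Section 3.1]{NW}, for every sufficient decrease parameter up to $\frac1{10}$ and every curvature parameter. We make no claim about the steps selected by a particular implementation of these conditions.
\end{itemize}
\end{remark}

\subsection{The Role of the Dimension}

The dimension in Theorem \ref{th:main} grows with $\kappa$. The next result shows that this is unavoidable.

\begin{theorem}\label{th:dim}
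Let $h\in\mathcal Q_{\gamma,L}(\R^n)$ with $\kappa>1$, and let $\{x^k\}_k$ be generated by Algorithm \ref{GM} with the rule \eqref{els}. If $h(x^M)-h^*>\frac12(h(x^0)-h^*)$, then
\[
 M\leq84\,\kappa^2\sqrt{\frac n{\ln\kappa}}.
\]
\end{theorem}

\begin{proof}
Assume $M\geq1$. By translating and rescaling, let $\overline x=0$, $h^*=0$, $L=1$ and $h(x^0)=1$. For $0\leq k<M$, put $g^k:=\nabla h(x^k)$, $u^k:=g^k/\|g^k\|$ and $\ell_k:=\|x^{k+1}-x^k\|$. By \eqref{growth}, $\|x^k\|\geq1$ and the unit ball lies in $S_{h(x^k)}(h)$. Since $g^{k+1}\perp g^k$,
\[
 \ell_k\geq\|g^{k+1}-g^k\|\geq\|g^k\|\geq\frac{\|x^k\|}{2\kappa}\geq\frac1{2\kappa}.
\]
The decrease $h(x^k)-h(x^{k+1})$ is at least $\|g^k\|^2/2$ by \eqref{upper}. It is also at least $\ell_k^2/(4\kappa)$, by \eqref{growth} on the search line. Hence
\begin{equation}\label{sums}
 M\leq\sum_{k<M}\|x^k\|^2\leq8\kappa^2,\qquad\sum_{k<M}\ell_k^2\leq4\kappa.
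\end{equation}
This proves the theorem if $n>\frac18\ln\kappa$, so assume $n\leq\frac18\ln\kappa$.

Let $h(y)\leq h(x^k)$ and $\eta\in\,]0,1]$. The point $(1-\eta)y+\eta u^k$ belongs to $S_{h(x^k)}(h)$, so $\ip{u^k}{x^k-(1-\eta)y}\geq\eta$. Therefore
\begin{equation}\label{fejer}
 \|x^{k+1}-(1-\eta)y\|^2\leq\|x^k-(1-\eta)y\|^2-2\eta\ell_k+\ell_k^2.
\end{equation}
Summing with $\eta=1$, and using \eqref{sums} and $\|x^0\|^2\leq4\kappa$, we get $\sum_{k<M}\ell_k\leq4\kappa$. Let $J(\eta)$ be the number of indices $k<M$ with $\ell_k>\eta$. Since $\int_0^\infty J(\eta)\,d\eta\leq4\kappa$, we can fix $\eta\in[\kappa^{-1/(4n)},1]$ with
\[
 \eta J(\eta)\leq16n\kappa/\ln\kappa.
\]

Define $D\geq2$ by $MD^2=32\kappa^2$, and let $m:=\lceil8\kappa\eta D^2\rceil\leq9\kappa\eta D^2$. Call an index $k<M$ good if $k+m\leq M$, $\|x^k\|\leq D$ and $\ell_k,\dots,\ell_{k+m-1}\leq\eta$. By \eqref{sums}, at most $m+M/4+mJ(\eta)$ indices are not good.

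Let $k$ and $l\geq k+m$ be good. Summing \eqref{fejer} over the $m$ steps starting at $k$, with $y=x^l$, gives
\[
 \|x^k-(1-\eta)x^l\|^2\geq\frac{\eta m}{2\kappa}\geq4\eta^2D^2.
\]
Thus $\|x^k-x^l\|\geq\eta D$. By comparing volumes, each residue class modulo $m$ contains at most $(3/\eta)^n\leq\sqrt\kappa$ good indices. Since $\ln\kappa\leq\sqrt\kappa$, we obtain
\[
 \frac34M\leq m\left(1+J(\eta)+\sqrt\kappa\right)\leq9\kappa D^2\cdot\frac{18n\kappa}{\ln\kappa}.
\]
Substituting $D^2=32\kappa^2/M$ gives $M^2\leq6912\,n\kappa^4/\ln\kappa$, and $6912<84^2$.
\end{proof}

\begin{remark}
Relation \eqref{lower} keeps the error above half of its initial value for all $k<\kappa^2/(2C)$. By Theorem \ref{th:dim}, every example satisfying \eqref{lower} with large $\kappa$ has $n\geq c\ln\kappa$, where $c>0$ depends only on $C$. Hence the dimension in Theorem \ref{th:main} is optimal up to a constant factor.
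\end{remark}

\section{Conclusions}

For globally smooth strongly quasiconvex functions, the room for improvement in the rate $1-1/(4\kappa^2)$ of \cite{LMV} depends on the stepsize rule. The best constant stepsize needs $\Theta(\kappa)$ iterations per digit in the worst case, with the exact factor given by Theorem \ref{th:const}. Exact line search needs $\Theta(\kappa^2)$, and this order is reached precisely when the dimension is at least of order $\ln\kappa$.

We have not optimized the constant in Theorem \ref{th:main}. The worst-case order of exact line search in a fixed dimension, which is $o(\kappa^2)$ by Theorem \ref{th:dim}, is not determined here.

\end{document}
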